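# Sharp Diminishing Returns in the Estimation of $f$-Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-divergence between a large mixture and a known distribution is often estimated by keeping only $N$ randomly drawn components. The expected estimate is known to decrease with $N$. We ask whether each doubling of $N$ helps less than the one before. For the KL divergence we prove that it never helps more, for every encoder and every dataset. Equivalently, the average entropy of a mixture of $N$ out of $n$ given distributions is concave in $\log N$, which strengthens a sharp inequality of Bristiel and Caputo. We find the optimal replacement for $\log N$ for the $\chi^2$, squared Hellinger, Jensen–Shannon and $\alpha$-divergences, and show that total variation has none. As a consequence, two small batch sizes bracket the full-data divergence. We also show that if one doubling of an i.i.d. batch adds $g$ bits to the optimal InfoNCE bound, then the next adds between $g^2$ and $g$ bits.

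## 1 Introduction and related literature

Several quantities in representation learning depend on the aggregate posterior $Q_Z=\int Q_{Z|x}\,dQ_X(x)$ of an encoder $Q_{Z|X}$. Examples are its divergence from a prior $P_Z$, its total correlation [4], and the mutual information between data and code [2, 3]. The mixture is usually too large to evaluate, so it is replaced by a minibatch mixture $\hat Q_Z^N=\frac1N\sum_{i=1}^N Q_{Z|X_i}$.

Rubenstein et al. [1] call $D_f(\hat Q_Z^N\|P_Z)$ the Random Mixture (RAM) estimator. They show that its expectation $R(N)$ is a nonincreasing upper bound on $D_f(Q_Z\|P_Z)$, and they prove rates for the bias. The constants in these rates can be exponential in the dimension. In their real-data experiments, convergence is examined by evaluating the estimator at $N=1,2,4,\dots,2^{14}$.

That procedure raises a question about the shape of $R$. If the last doubling of $N$ changed the expected estimate very little, can a later doubling change it by more? Ordinary convexity in $N$ would not settle this, since it allows each doubling to gain twice as much as the previous one.

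**Our main contribution** is a sharp answer. For the KL divergence, $R$ is a convex function of $\log N$. More generally, $R$ is convex in $\int_1^N v^{-\gamma}dv$ for an exponent $\gamma$ that can be read off from $f$. We determine the optimal scale for every divergence in the rate tables of [1], except $D_{f_\beta}$ with $1<\beta<\infty$ (see Table 1). The underlying inequality is deterministic, so it covers minibatches drawn without replacement as well as i.i.d. samples.

The closest earlier result is due to Bristiel and Caputo [11, Theorem 1.1], who computed the entropy constant of mean-field block dynamics for one particle. Translated to the KL divergence and a dataset of size $n$, their inequality reads

$$\frac{R(1)-R(n)}{\log n}\le \frac{R(1)-R(N)}{\log N}.\tag{1}$$

It compares chords of the curve that start at $N=1$. We compare all chords. This allows the remaining bias to be bounded by the *most recent* gain, whereas (1) uses the average gain since $N=1$.

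A second line of work studies convex functions of sample means on the linear scale. Monotonicity in $N$ is classical [5]. Popoviciu's inequality [6] gives convexity at $N=1,2,3$, and Gabler [7] studied functions for which convexity continues to hold. Lamkin and Tkocz [8] proved that the $p$-th moment of a nonnegative sample mean is log-concave in $N$ for $0<p<1$, and conjectured log-convexity for $p>1$. The conjecture was proved by Gonçalves, Madrid and Ramos [9], and independently for Bernoulli variables by Ouimet [10]. Our inequality strengthens these statements in the range $0<p\le2$.

Our proof passes through order statistics of independent exponential variables with unequal rates. One ingredient, Lemma 1(a), is a special case of a theorem of Yu [12], and we include a short proof of it. The way we use it follows Barlow and Proschan [13]. Laplace integrals for powers and logarithms of sums are also a known tool [8, 14].

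Section 2 states the results, Section 3 works through examples, and Section 4 gives applications. Section 5 concludes. Full proofs are in the appendices.

## 2 Random mixture curve and convexity results

Let $P_Z$ have density $p(z)$ and let $Q_{Z|x}\ll P_Z$ have density $q(z|x)$. For a convex continuous $f$ on $[0,\infty)$ with $f(1)=0$, write $D_f(Q\|P)=\int f(q/p)\,p\,dz$. The sample $X_1,X_2,\dots$ is exchangeable, and two cases are of particular interest.

- In the *i.i.d. case*, the $X_i$ are independent draws from $Q_X$.
- In the *dataset case*, they are a uniformly random ordering of $n$ fixed points. Then $Q_X$ is the empirical distribution and batch sizes are at most $n$.

The **RAM curve** is

$$R(N):=\mathbb E\,D_f(\hat Q_Z^N\|P_Z).$$

We assume throughout that $R(1)<\infty$. The subsampling argument of [1, Proposition 1] shows that $R$ is nonincreasing. In the dataset case, $R(n)=D_f(Q_Z\|P_Z)$.

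For $0\le\gamma\le2$ and $M<N$, define a scale and the gain per unit of that scale:

$$L_\gamma(N):=\int_1^N v^{-\gamma}dv,\qquad \theta(M,N):=\frac{R(M)-R(N)}{L_\gamma(N)-L_\gamma(M)}.$$

**Definition 1** (The class $\mathcal F_\gamma$). *Let $f$ be convex and continuous on $[0,\infty)$, and put $F(x)=(f(x)-f(0))/x$. We write $f\in\mathcal F_\gamma$ if, for some $a\ge0$ and some positive measure $\mu$ on $[0,\infty)$,*

$$F'(x)=a+\int (x+c)^{\gamma-2}\,\mu(dc),\qquad x>0.\tag{2}$$

In other words, $F'$ is a generalized Stieltjes function of order $2-\gamma$. Appendix A verifies (2) for the values of $\gamma$ in Table 1.

### 2.1 Convexity of the RAM curve

**Table 1:** Optimal scale on which $R$ is convex. The last row is the best constant $\kappa$ in $R(2N)-R(4N)\le\kappa\,[R(N)-R(2N)]$.

| $f$-divergence | KL | TV | $\chi^2$ | $\mathrm H^2$ | JS | $D_{f_\beta}$, $\frac12<\beta<1$ | $D_{f_\alpha}$, $-1<\alpha<1$ |
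|---|---|---|---|---|---|---|---|
| $\gamma$ | $1$ | – | $2$ | $\frac12$ | $0$ | $1-\beta$ | $\frac{1+\alpha}2$ |
| Scale | $\log N$ | none | $-1/N$ | $\sqrt N$ | $N$ | $N^\beta$ | $N^{\frac{1-\alpha}2}$ |
| $\kappa$ | $1$ | – | $\frac12$ | $\sqrt2$ | $2$ | $2^\beta$ | $2^{\frac{1-\alpha}2}$ |

**Theorem 1** (Diminishing returns). *If $f\in\mathcal F_\gamma$, then $R(N)$ is a convex function of $L_\gamma(N)$. That is, for all batch sizes $M<N<K$,*

$$\theta(N,K)\le\theta(M,N).$$

*Proof sketch (full proof in Appendices B.1 and B.2).* It suffices to fix $z$ and $m$ sample points, and to compare their sub-batches of sizes $m-2$, $m-1$ and $m$. Take the KL divergence, and give each point an exponential lifetime with rate $q(z|x_i)/p(z)$. Let $\tau_2$ and $\tau_3$ be the second and third smallest lifetimes. An exact identity reduces the claim to showing that $\mathbb E[1/\tau_3]/\mathbb E[1/\tau_2]$ is largest when the rates are equal. We prove this using Descartes' rule of signs and Newton's inequalities. Other divergences require shifted rates and an additional monotone weight. ∎

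None of these scales can be improved.

**Theorem 2** (Optimality of the scales). *Let $L$ be strictly increasing on the positive integers. Suppose that $R$ is convex in $L$ in every dataset model, or in every i.i.d. model.*

1. *If $f$ appears in Table 1 with exponent $\gamma$, then $L$ is a convex function of $L_\gamma$. Convexity in $L$ is therefore already implied by Theorem 1. The constants $\kappa$ in Table 1 are optimal for every $N$.*
2. *For total variation, no such $L$ exists.*

*Moreover, if $f$ is not affine and all its dataset curves are convex in $\log N$, then $\liminf_{x\to\infty}f(x)/(x\log x)>0$.*

*Proof sketch (full proof in Appendix B.3).* When the encoder sends many data points to disjoint regions, the rescaled curve tends to $-L_\gamma$. For total variation, a step with no gain can be followed by a step with positive gain. ∎

The last assertion places KL on the boundary. No nontrivial divergence of slower growth is always convex in $\log N$.

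### 2.2 Bounds on the bias from two batch sizes

Theorem 1 complements the upper bound of [1] with a lower bound.

**Corollary 1** (Bracketing the divergence). *Let $M<N$ and $\theta=\theta(M,N)$.*

1. *In the dataset case, for $f\in\mathcal F_\gamma$,*

$$R(N)-\theta\,\bigl[L_\gamma(n)-L_\gamma(N)\bigr]\ \le\ D_f(Q_Z\|P_Z)\ \le\ R(N).$$

2. *In the i.i.d. case, for the KL divergence, if $C:=\mathbb E_X\,\chi^2(Q_{Z|X}\|Q_Z)$ is finite, then*

$$0\le R(N)-\mathrm{KL}(Q_Z\|P_Z)\le\theta\Bigl[1+\log\Bigl(1+\frac{C}{N\theta}\Bigr)\Bigr].$$

*The right-hand side is read as $0$ when $\theta=0$.*

*Proof.* Part 1 is Theorem 1 with $K=n$. For part 2, the proof of [1, Theorem 1] bounds the bias at batch size $K$ by $C/K$. The bias at $N$ is therefore at most $\theta\log(K/N)+C/K$ for every $K\ge N$. Take $K=\lceil\max(N,C/\theta)\rceil\le N+C/\theta$, or let $K\to\infty$ if $\theta=0$. ∎

For i.i.d. samples, the gains also cannot stop abruptly.

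**Theorem 3** (Doubling gains for KL). *In the i.i.d. case, for the KL divergence, there is a random variable $\Lambda\in(0,\infty]$ such that for all $N$,*

$$R(N)-\mathrm{KL}(Q_Z\|P_Z)=\int_N^\infty \mathbb E\bigl[e^{-v\Lambda}\bigr]\frac{dv}{v}.\tag{3}$$

*The gain in bits, $g(N):=[R(N)-R(2N)]/\log2$, satisfies*

$$g(N)^2\le g(2N)\le g(N).$$

*The exponent $2$ cannot be lowered.*

*Proof sketch (full proof in Appendix B.4).* We express the bias through $\psi(t)=-\log\mathbb E\,e^{-t\,q(z|X)/q(z)}$. Concavity of $\psi$ makes $1-\psi(t)/t$ nondecreasing, and this supplies the distribution function of $\Lambda$. Formula (3) then shows that $g$ is a moment sequence on $[0,1]$. ∎

### 2.3 Discussion: assumptions and summary

Theorem 1 needs no smoothness, no bound on density ratios, and no moment condition beyond $R(1)<\infty$. Corollary 1(1) contains no unknown constant.

In Corollary 1(2), the constant of [1] enters only through its logarithm. Consider Gaussian encoders on $\mathbb R^d$ with means of norm at most $b$ and diagonal covariances with entries in $[\epsilon,1]$. Each coordinate has density at most $(2\pi\epsilon)^{-1/2}e^{-(|z_j|-b)_+^2/2}$, so

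$$C\le\int\sup_x q(z|x)\,dz\le\bigl((1+b)/\sqrt\epsilon\,\bigr)^d.$$

For a given slope $\theta$, the bound on the bias thus grows only linearly in $d$.

All of these statements concern expectations. The Monte-Carlo estimator of [1] is unbiased for $R(N)$, so both ends of the bracket in Corollary 1(1) have unbiased estimators. A confidence interval must also account for their sampling error.

## 3 Worked examples

### 3.1 An encoder that attains the bracket

Let $\nu_0,\dots,\nu_{n+1}$ be distributions with disjoint supports, and fix $\theta\in[0,1]$ and $D\ge0$. Take

$$Q_{Z|x_i}=(1-\theta)\nu_0+\theta\nu_i,\qquad P_Z=e^{-D}Q_Z+(1-e^{-D})\nu_{n+1}.$$

For the KL divergence in the dataset case, $R(N)=D+\theta\log(n/N)$ exactly.

Every KL slope lies in $[0,1]$, by Theorem 1 and the bound $R(1)-R(2)\le\log2$ on the Jensen–Shannon divergence. So whenever the lower bound in Corollary 1(1) is nonnegative, it is the best that can be deduced from $R(M)$, $R(N)$ and $n$.

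### 3.2 Size of the bracket

Take the KL divergence with $n=2\cdot10^4$, roughly the dataset size used in [1], and with $M=128$ and $N=256$. Corollary 1 bounds the remaining bias by $6.3$ times the last gain. Convexity in $N$ would give about $154$ times the last gain.

Table 2 compares the bounds in two models with $P_Z=Q_Z$. In the first, all codes have disjoint supports. In the second, half of the points share one code and the other half share a disjoint code. There $R(1)=\log 2$, and the entries use the leading-order value $R(N)\approx\frac12(\frac1N-\frac1n)$.

**Table 2:** Upper bounds on the bias $R(256)-R(n)$, in nats.

| Model | True bias | Corollary 1 | Inequality (1) | Convexity in $N$ |
|---|---|---|---|---|
| Disjoint codes | 4.36 | 4.36 | 4.36 | 107 |
| Two clusters | 0.0019 | 0.012 | 0.54 | 0.30 |

## 4 Applications: entropy, mutual information, and moments of averages

**Entropy and total correlation.** Let $Q_1,\dots,Q_n$ have finite entropies, and define

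$$H_N=\binom nN^{-1}\sum_{|S|=N}H\Bigl(\frac1N\sum_{i\in S}Q_i\Bigr).$$

With the full mixture as prior, the KL curve is $R(N)=H_n-H_N$. Theorem 1 therefore says that **$H_N$ is concave in $\log N$**.

Let $TC_N$ be the expected total correlation of $\hat Q_Z^N$. It is a difference of entropies, so monotonicity does not determine the sign of its bias. Let $\theta$ and $\theta_1,\dots,\theta_d$ be the slopes of the joint and marginal entropies between batch sizes $M$ and $N$. Applying Corollary 1 to each entropy gives

$$TC_N-\theta\log\frac nN\ \le\ TC(Q_Z)\ \le\ TC_N+\sum_{j=1}^d\theta_j\log\frac nN.$$

**Mutual information.** The InfoNCE bound with optimal critic [2, 3] is

$$I_N=\mathbb E\,\frac1N\sum_{i=1}^N\mathrm{KL}(Q_{Z|X_i}\|\hat Q_Z^N)=R(1)-R(N).$$

It is concave in $\log N$. This holds even when $I(X;Z)=\infty$: condition on the first $K$ points as an unordered collection, and use their mixture as prior. Equivalently, the expected mutual information of a random codebook is concave in its rate.

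When $I(X;Z)<\infty$, let $T$ be exponential with the random rate $\Lambda$ of Theorem 3. Then (3) becomes

$$I_N=\mathbb E\min\{\log N,\log_+T\},\qquad I(X;Z)=\mathbb E\log_+T.$$

The familiar bound $I_N\le\min\{\log N,I(X;Z)\}$ is Jensen's inequality applied to this identity.

**Moments of averages.** Let $Y_1,Y_2,\dots\ge0$ be exchangeable with $\mathbb EY_1^p<\infty$, and put $b_N=\mathbb E\bigl(\frac1N\sum_{i\le N}Y_i\bigr)^p$. Apply Lemma 3 below to $\pm x^p$. As a function of $N^{1-p}$, the sequence $b_N$ is concave for $0<p<1$ and convex for $1<p\le2$.

For $p<1$, this implies concavity in $N$, and hence the log-concavity proved in [8].

For $1<p\le 2$, let $\ell_k=c_0+c_1k^{1-p}$ agree with $b_k$ at $k=N-1$ and $k=N$. We have $c_1\ge0$ because $b_k$ is nonincreasing. We have $c_0\ge0$ because $k^{p-1}b_k=\mathbb E[Y_1(Y_1+\dots+Y_k)^{p-1}]$ is nondecreasing. So $\ell$ is log-convex, and convexity gives $b_{N+1}\ge\ell_{N+1}$. This yields $b_N^2\le b_{N-1}b_{N+1}$, the log-convexity proved in [9].

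## 5 Conclusion

The expected RAM estimate is convex on a scale determined by the divergence, and for KL that scale is $\log N$. The gain between two batch sizes therefore bounds all later gains, with optimal constants.

We have not determined the optimal scale for $D_{f_\beta}$ with $1<\beta<\infty$. We also do not know whether $H_N$ remains concave in $\log N$ for the von Neumann entropy of noncommuting states, where our pointwise argument is unavailable.

## References

[1] P. K. Rubenstein, O. Bousquet, J. Djolonga, C. Riquelme, and I. Tolstikhin. Practical and consistent estimation of $f$-divergences. *NeurIPS*, 2019. arXiv:1905.11112.

[2] B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. *ICML*, 2019.

[3] A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

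[4] R. T. Q. Chen, X. Li, R. Grosse, and D. Duvenaud. Isolating sources of disentanglement in variational autoencoders. *NeurIPS*, 2018.

[5] A. W. Marshall and F. Proschan. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.*, 12, 1965.

[6] T. Popoviciu. Sur certaines inégalités qui caractérisent les fonctions convexes. *An. Şti. Univ. Al. I. Cuza Iaşi*, 11, 1965.

[7] S. Gabler. Folgenkonvexe Funktionen. *Manuscripta Math.*, 29, 1979.

[8] P. Lamkin and T. Tkocz. Log-concavity and log-convexity of moments of averages of i.i.d. random variables. arXiv:2001.06439, 2020.

[9] F. Gonçalves, J. Madrid, and A. P. Ramos. Convex order, log-convexity and moments of averages of random variables. arXiv:2608.00813, 2026.

[10] F. Ouimet. On a conjecture of Lamkin and Tkocz: log-convexity of moments of Bernoulli sample means. arXiv:2607.10545, 2026.

[11] A. Bristiel and P. Caputo. Entropy inequalities for random walks and permutations. arXiv:2109.06009, 2021.

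[12] Y. Yu. On stochastic comparisons of order statistics from heterogeneous exponential samples. *J. Appl. Probab.*, 58, 2021.

[13] R. E. Barlow and F. Proschan. Inequalities for linear combinations of order statistics from restricted families. *Ann. Math. Statist.*, 37, 1966.

[14] N. Merhav and I. Sason. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 22, 2020.

[15] R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*. De Gruyter, 2nd edition, 2012.

[16] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[17] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

## A The class $\mathcal F_\gamma$ for the divergences of Table 1

Adding an affine function to $f$ does not change $F'$. Table 3 lists $B(x):=x^2F'(x)=xf'(x)-f(x)+f(0)$.

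**Table 3:** Generators and their functions $B$.

| Divergence | $f(x)$ | $B(x)$ |
|---|---|---|
| KL | $x\log x$ | $x$ |
| $\chi^2$ | $x^2-1$ | $x^2$ |
| $\mathrm H^2$ | $2(1-\sqrt x)$ | $\sqrt x$ |
| $D_{f_\alpha}$, $\gamma=\frac{1+\alpha}2$ | $\frac{1-x^\gamma}{\gamma(1-\gamma)}$ | $x^\gamma/\gamma$ |
| JS | $(1+x)\log\frac2{1+x}+x\log x$ | $\log(1+x)$ |
| $D_{f_\beta}$ | $\frac{\beta}{\beta-1}\bigl[(1+x^\beta)^{1/\beta}-2^{1/\beta-1}(1+x)\bigr]$ | $\frac\beta{1-\beta}\bigl[(1+x^\beta)^{1/\beta-1}-1\bigr]$ |

In the first four rows, (2) holds with $\mu$ a multiple of the point mass at $0$. For JS, it holds with $\gamma=0$, because

$$\frac{\log(1+x)}{x^2}=\int_0^\infty\frac{\min(1,1/c)}{(x+c)^2}\,dc.$$

For $\frac12<\beta<1$, direct integration gives $F'(x)=x^{-1-\beta}\phi(1/x)$, where

$$\phi(x)=\int_0^1(w+x^\beta)^{1/\beta-2}\,dw.$$

The exponent $1/\beta-2$ lies in $(-1,0)$. Hence $\phi$ is positive on $(0,\infty)$, is holomorphic off $(-\infty,0]$, and maps the upper half-plane into the lower one. Such a function is a Stieltjes function [15, Chapter 7]. Since $\phi(0+)<\infty$ and $\phi(\infty)=0$, it has the form $\phi(x)=\int_{(0,\infty)}(x+s)^{-1}\nu(ds)$ with $\nu\ge0$.

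It follows that $F'$ is a positive mixture of the functions $x^{-\beta}(x+c)^{-1}$, with $c=1/s$. The beta integral

$$x^{-\beta}(x+c)^{-1}=\beta\int_0^1(1-v)^{\beta-1}(x+vc)^{-1-\beta}dv$$

now gives (2) with $\gamma=1-\beta$.

## B Proofs

### B.1 Two lemmas on exponential lifetimes

Fix $m\ge3$ and rates $r_1,\dots,r_m>0$ with sum $r$. Let $\tau_2\le\tau_3$ be the second and third smallest of $m$ independent exponential variables with these rates. Let $\sigma_2\le\sigma_3$ be the same statistics when all rates equal $1$.

Write $o_i=o_i(t)=e^{r_it}-1$. Let $e_l$ be the $l$-th elementary symmetric polynomial, and let $o_{-i}$ be the vector $o$ without its $i$-th entry. The probability that exactly $l$ lifetimes have ended by time $t$ is $e^{-rt}e_l(o)$. The density of $\tau_{l+1}$ is

$$e^{-rt}\sum_i r_i\,e_l(o_{-i}),\qquad l=1,2.\tag{4}$$

We use two classical facts.

- **Descartes' rule** [16, Part V]. A nonzero sum $\sum_j a_je^{-\lambda_jt}$ with $\lambda_1<\lambda_2<\cdots$ has at most as many real zeros, counted with multiplicity, as $(a_j)$ has sign changes.
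- **Newton's inequalities** [17, Theorem 51]. For positive $o_1,\dots,o_m$, the sequence $e_l(o)/\binom ml$ is log-concave in $l$.

**Lemma 1.** *Let $G$ be the increasing bijection of $(0,\infty)$ defined by $\mathbb P(\tau_2>G(u))=\mathbb P(\sigma_2>u)$. Then:*

*(a) $G(u)/u$ is nondecreasing.*

*(b) $\mathbb P(\tau_3>G(u))\ge\mathbb P(\sigma_3>u)$ for all $u>0$.*

*Proof.* (a) Suppose that $u_1<u_2$ and $G(u_1)/u_1>1/b>G(u_2)/u_2$ for some $b>0$. Define

$$\begin{aligned}\Delta(t)&=\mathbb P(\tau_2>t)-\mathbb P(\sigma_2>bt)\\&=\sum_ie^{-(r-r_i)t}-(m-1)e^{-rt}-me^{-(m-1)bt}+(m-1)e^{-mbt}.\end{aligned}$$

With $t_j=G(u_j)$, we have $0<t_1<t_2$ and $\Delta(t_1)>0>\Delta(t_2)$.

Jensen's inequality gives $\sum_ie^{r_it}\ge me^{rt/m}$, and so $\mathbb P(\tau_2>t)\ge\mathbb P(\sigma_2>rt/m)$. Thus $\Delta(t_2)<0$ forces $mb<r$. The largest decay rate in $\Delta$ is then $r$, and its coefficient is negative. At most one other coefficient is negative. There are therefore at most three sign changes. If there are exactly three, the most slowly decaying term is positive.

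Direct computation gives $\Delta(0)=\Delta'(0)=0$, and $\Delta$ has a further zero in $(t_1,t_2)$. So there are exactly three sign changes, and $\Delta(t)>0$ for large $t$. This produces a fourth zero beyond $t_2$, contradicting Descartes' rule.

(b) Let $J$ count the lifetimes that have ended by time $G(u)$, and let $J^0\sim\mathrm{Bin}(m,1-e^{-u})$. The ratio $\mathbb P(J=l)/\mathbb P(J^0=l)$ is proportional to $(e^u-1)^{-l}e_l(o)/\binom ml$, so it is log-concave in $l$. The set where this ratio is at least $1$ is therefore an interval of integers.

By the definition of $G$, we have $\mathbb P(J\le1)=\mathbb P(J^0\le1)$ and $\mathbb P(J\ge2)=\mathbb P(J^0\ge2)$. The interval must then meet both $\{0,1\}$ and $\{2,\dots,m\}$, so it contains $2$. Hence $\mathbb P(J\le2)\ge\mathbb P(J^0\le2)$, which is the claim. ∎

**Lemma 2.** *For $l=1,2$, let*

$$\rho_l(t)=\frac{\sum_ir_i\,e_l(o_{-i})}{\sum_ie_l(o_{-i})}.$$

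*Then $\rho_1$ is nonincreasing and $\rho_2\le\rho_1$.*

*Proof.* We have

$$(m-1)\rho_1=r-\frac{\sum_jr_jo_j}{\sum_jo_j}.$$

The derivative of the last fraction is the covariance of $r_j$ and $o_j'/o_j=r_j/(1-e^{-r_jt})$ under weights proportional to $o_j$. The second quantity is increasing in $r_j$, so the covariance is nonnegative. This proves the first claim.

Next, $e_2/e_1$ is nondecreasing in each of its positive arguments. Indeed, its partial derivative has numerator $\tilde e_1^{\,2}-\tilde e_2\ge0$, where $\tilde e_l$ involves only the other arguments. If $r_i\ge r_j$, then $o_{-i}$ is obtained from $o_{-j}$ by lowering the entry $o_i$ to $o_j$. So $e_2(o_{-i})/e_1(o_{-i})$ is ordered oppositely to $r_i$. Multiplying the weights $e_1(o_{-i})$ by this ratio cannot increase the weighted mean of the $r_i$. Hence $\rho_2\le\rho_1$. ∎

### B.2 Proof of Theorem 1

For a vector $y$ and a set of indices $S$, write $y_S=\sum_{i\in S}y_i$.

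**Lemma 3.** *Let $f\in\mathcal F_\gamma$, $m\ge3$ and $y_1,\dots,y_m\ge0$. Put $U_k=\binom mk^{-1}\sum_{|S|=k}f(y_S/k)$. Then*

$$\frac{U_{m-1}-U_m}{L_\gamma(m)-L_\gamma(m-1)}\le\frac{U_{m-2}-U_m}{L_\gamma(m)-L_\gamma(m-2)}.\tag{5}$$

*Proof.* **Step 1: reduction.** By continuity of $f$, we may assume that all $y_i>0$. Integrating (2) gives, for $x>0$,

$$f(x)=f(0)+F(1)x+a\,x(x-1)+\int x\int_1^x(v+c)^{\gamma-2}dv\;\mu(dc).$$

Both sides of (5) are linear in $f$ and vanish for affine $f$.

For $f(x)=x^2$, the difference $U_k-U_m$ is a nonnegative multiple of $1/k-1/m$. Its derivative with respect to $L_\gamma(k)$ is proportional to $-k^{\gamma-2}$, which is nondecreasing, so (5) holds. This also settles $\gamma=2$, where $f$ is quadratic.

It remains to treat $0\le\gamma<2$ and

$$f(x)=x\,\omega(x+c),\qquad \omega'(v)=v^{\gamma-2},\qquad c\ge0.$$

**Step 2: an identity.** Use the notation of B.1 with $r_i=y_i+c$. Expanding $y_S$ gives

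$$mU_k=\sum_iy_i\operatorname*{avg}_{S\ni i,\ |S|=k}\omega(r_S/k).\tag{6}$$

A change of variable and the gamma integral give

$$\omega(r/k)-\omega(r/m)=r^{\gamma-1}\bigl[L_\gamma(m)-L_\gamma(k)\bigr],$$

$$\omega(r/k)-\omega(r_S/k)=\frac{k^{1-\gamma}}{\Gamma(2-\gamma)}\int_0^\infty t^{-\gamma}\bigl(e^{-r_St}-e^{-rt}\bigr)dt.$$

For $l=1,2$, define

$$A_l=\frac1{\Gamma(2-\gamma)}\int_0^\infty t^{-\gamma}e^{-rt}\sum_iy_i\,e_l(o_{-i})\,dt.$$

These integrals converge, since the integrand is $O(t^{l-\gamma})$ at zero and decays exponentially.

Substitute the two formulas into (6), and expand $e^{-r_St}=e^{-rt}\prod_{j\notin S}(1+o_j)$. For $k=m-1$ and $k=m-2$, we obtain

$$m(U_k-U_m)=r^{\gamma-1}\Bigl(\sum_iy_i\Bigr)\bigl[L_\gamma(m)-L_\gamma(k)\bigr]-k^{1-\gamma}W_k,\tag{7}$$

where

$$W_{m-1}=\frac{A_1}{m-1},\qquad W_{m-2}=\frac{2A_1}{m-1}+\frac{A_2}{\binom{m-1}2}.$$

Let $A_l^0$ and $W_k^0$ be these quantities when $c=0$ and all $y_i=1$. In that case the left side of (7) vanishes, so

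$$k^{1-\gamma}W_k^0=m^\gamma\bigl[L_\gamma(m)-L_\gamma(k)\bigr].$$

Using this in (7) gives, for general $y$ and $c$,

$$\frac{m(U_k-U_m)}{L_\gamma(m)-L_\gamma(k)}=r^{\gamma-1}\sum_iy_i-m^\gamma\,\frac{W_k}{W_k^0}.$$

Now $W_{m-1}/W^0_{m-1}=A_1/A_1^0$, while $W_{m-2}/W^0_{m-2}$ is a weighted mean of $A_1/A_1^0$ and $A_2/A_2^0$. So (5) is equivalent to

$$A_2/A_2^0\le A_1/A_1^0.\tag{8}$$

**Step 3: comparison with equal rates.** Put $h_l(t)=1-c/\rho_l(t)$. This is nonnegative because every $r_i\ge c$. Since $y_i=r_i-c$, formula (4) gives

$$\Gamma(2-\gamma)A_l=\mathbb E\bigl[\tau_{l+1}^{-\gamma}h_l(\tau_{l+1})\bigr],\qquad \Gamma(2-\gamma)A_l^0=\mathbb E\bigl[\sigma_{l+1}^{-\gamma}\bigr].$$

By Lemma 2, $h_1$ is nonincreasing and $h_2\le h_1$. By Lemma 1(a), the function

$$\varphi(u)=\bigl(u/G(u)\bigr)^\gamma\,h_1(G(u))$$

is also nonincreasing.

The variable $\tau_2$ has the law of $G(\sigma_2)$. Therefore

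$$\frac{A_1}{A_1^0}=\frac{\mathbb E[\sigma_2^{-\gamma}\varphi(\sigma_2)]}{\mathbb E[\sigma_2^{-\gamma}]}.$$

By Lemma 1(b), $\tau_3$ stochastically dominates $G(\sigma_3)$. Since $t^{-\gamma}h_1(t)$ is nonincreasing,

$$\frac{A_2}{A_2^0}\le\frac{\mathbb E[\tau_3^{-\gamma}h_1(\tau_3)]}{\mathbb E[\sigma_3^{-\gamma}]}\le\frac{\mathbb E[\sigma_3^{-\gamma}\varphi(\sigma_3)]}{\mathbb E[\sigma_3^{-\gamma}]}.$$

The last expressions in these two displays are means of $\varphi$ under two probability measures. By (4), the density of the second measure with respect to the first is proportional to $e^u-1$, which is increasing. Since $\varphi$ is nonincreasing, the second mean is at most the first. This proves (8). ∎

*Proof of Theorem 1.* Apply Lemma 3 with $m=N+2$ and $y_i=q(z|X_i)/p(z)$. Integrate against $P_Z$ and take expectations. By exchangeability, $U_k$ becomes $R(k)$, which is finite. We obtain

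$$\theta(N+1,N+2)\le\theta(N,N+2).$$

The right side is a weighted mean of $\theta(N,N+1)$ and $\theta(N+1,N+2)$ with positive weights. So $\theta(N,N+1)$ is nonincreasing in $N$. Every $\theta(M,N)$ is a weighted mean of the consecutive slopes between $M$ and $N$, and the theorem follows. ∎

### B.3 Proof of Theorem 2

Consider the *disjoint model* with $n$ data points. Here $Q_{Z|x_i}$ is uniform on $[i-1,i]$ and $P_Z$ is uniform on $[0,n]$. For any mixture weights $w$,

$$D_f\Bigl(\sum_iw_iQ_{Z|x_i}\Big\|P_Z\Bigr)=f(0)+\sum_{i:\,w_i>0}w_iF(nw_i).\tag{9}$$

In the dataset case, this gives $R(N)=f(0)+F(n/N)$.

**Part 1.** Each function $B$ in Table 3 satisfies $B(n/v)/B(n)\to v^{-\gamma}$ as $n\to\infty$, uniformly for $v\in[1,N]$. Hence

$$\frac{n}{B(n)}\bigl[R(1)-R(N)\bigr]=\int_1^N\frac{B(n/v)}{B(n)}\,dv\ \longrightarrow\ L_\gamma(N).\tag{10}$$

The same limit holds for i.i.d. draws from the $n$ points. To see this, note that the nonzero weights in (9) lie in $[1/N,1]$ and that $F$ is nondecreasing. So $R(1)-D_f(\hat Q_Z^N\|P_Z)$ lies between $0$ and $F(n)-F(n/N)$. It equals the upper value when no point repeats, an event whose probability tends to $1$.

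If $R$ is always convex in $L$, then (10) shows that $L_\gamma$ is concave in $L$. Equivalently, $L$ is convex in $L_\gamma$. Also,

$$\frac{L_\gamma(4N)-L_\gamma(2N)}{L_\gamma(2N)-L_\gamma(N)}=2^{1-\gamma}.$$

So $\kappa=2^{1-\gamma}$ is valid by Theorem 1 and optimal by (10).

**Part 2.** Take two equally likely codes with disjoint supports, and let $P_Z=Q_Z$. The total variation is $|\hat w-\frac12|$, where $\hat w$ is the fraction of the batch that uses the first code.

With i.i.d. sampling, $R(1),\dots,R(4)$ equal $\frac12,\frac14,\frac14,\frac3{16}$. For a dataset with two points of each kind, they equal $\frac12,\frac16,\frac16,0$. In both cases $R(2)=R(3)>R(4)$, which rules out convexity on any scale.

**Growth of $f$.** Any three rationals in $[1,\infty)$ can be written as $n/N$ with a common $n$. The disjoint model and continuity therefore show that $F$ is convex in $\log x$ on $[1,\infty)$. It is also nondecreasing, because $f$ is convex.

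If $F$ were constant on $[1,\infty)$, the graph of $f$ over $\{0\}\cup[1,\infty)$ would lie on a line. Convexity would then make $f$ affine. Hence $F(x)\ge\delta\log x-O(1)$ for some $\delta>0$. ∎

### B.4 Proof of Theorem 3

Since $\mathbb E\hat Q_Z^N=Q_Z$, the bias equals

$$\mathbb E\,\mathrm{KL}(\hat Q_Z^N\|Q_Z)=\int\mathbb E\bigl[\bar Y_N\log\bar Y_N\bigr]\,q(z)\,dz.$$

Here $\bar Y_N$ is the average of $N$ independent copies of $Y=q(z|X)/q(z)$.

Fix $z$ with $\mathbb EY=1$ and $\mathbb E\,Y|\log Y|<\infty$. Because $R(1)<\infty$, this covers $Q_Z$-almost every $z$. The function $\psi(t)=-\log\mathbb Ee^{-tY}$ is concave and strictly increasing, with $\psi(0)=0$ and $\psi'(0+)=1$.

Frullani's formula gives

$$x\log x=\int_0^\infty x\bigl(e^{-Nt}-e^{-Ntx}\bigr)\frac{dt}t,$$

and the integrand has constant sign in $t$. Fubini's theorem therefore applies and yields

$$\mathbb E\bigl[\bar Y_N\log\bar Y_N\bigr]=\int_0^\infty\bigl(e^{-Nt}-\psi'(t)e^{-N\psi(t)}\bigr)\frac{dt}t.\tag{11}$$

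Define $V_z(\psi(t))=1-\psi(t)/t$, and set $V_z(u)=1$ for $u\ge\psi(\infty)$ if that limit is finite. By concavity of $\psi$, the function $V_z$ is continuous and nondecreasing, with $V_z(0+)=0$ and $V_z\le1$.

Restrict (11) to $t>\delta$ and substitute $u=\psi(t)$ in its second term. The result is

$$\int_\delta^\infty e^{-Nu}\frac{du}u-\int_{\psi(\delta)}^\infty e^{-Nu}\bigl(1-V_z(u)\bigr)\frac{du}u.$$

Changing the first lower limit to $\psi(\delta)$ costs at most $\log(\delta/\psi(\delta))$, which tends to $0$ with $\delta$. So (11) equals $\int_0^\infty e^{-Nu}V_z(u)\,du/u$.

The average $\int V_z\,q(z)\,dz$ is the distribution function of some $\Lambda\in(0,\infty]$. By Tonelli's theorem, the bias is

$$\mathbb E\int_\Lambda^\infty e^{-Nu}\frac{du}u=\int_N^\infty\mathbb E\bigl[e^{-v\Lambda}\bigr]\frac{dv}v.$$

This proves (3).

Let $\xi$ be independent of $\Lambda$, with density $1/(v\log2)$ on $[1,2]$, and put $\zeta=e^{-\xi\Lambda}\in[0,1]$. By (3), $g(N)=\mathbb E\,\zeta^N$. Jensen's inequality gives $g(N)^2\le g(2N)$, and $\zeta\le1$ gives $g(2N)\le g(N)$.

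Finally, draw i.i.d. from the disjoint model of B.3, with $N$ fixed and $n\to\infty$. Exactly one pair of points coincides with probability $\binom N2/n+O(n^{-2})$. Such a coincidence raises the divergence by $\frac2N\log2$. Thus

$$R(N)=\log\frac nN+\frac{N-1}n\log2+O(n^{-2}),\qquad g(N)=1-\frac Nn+O(n^{-2}).$$

It follows that $\log g(2N)/\log g(N)\to2$, so no smaller exponent is valid. ∎
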